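# An elementary proof that maximum feasible subsystems of linear equations are hard to approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

MAX FLS$^=$ asks for a real vector satisfying as many as possible of $p$ given linear equations with integer coefficients. Amaldi and Kann proved that, unless P = NP, it cannot be approximated within $p^\varepsilon$ for some $\varepsilon>0$, even for homogeneous systems. Their proof uses the PCP theorem and walks on Ramanujan graphs. We prove the same theorem, with $\varepsilon=1/6$, by a single deterministic reduction from PARTITION. The reduction is given by one formula, and its analysis needs only linear algebra and the counting of roots of polynomials. An appendix extends the method to the factor $p^{1-\varepsilon}$ for every $\varepsilon>0$, still assuming only P $\neq$ NP and still without the PCP theorem.

## 1. Introduction

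Given a system $Ax=b$ of $p$ linear equations with integer coefficients, the problem MAX FLS$^=$ is to find a real vector $x$ that satisfies the largest possible number of them. In the homogeneous version, $b=0$ and trivial solutions are excluded. Gaussian elimination decides whether all equations can be satisfied, but for inconsistent systems even a rough approximation is hard to find.

Amaldi and Kann showed that, unless P = NP, there is an $\varepsilon>0$ such that homogeneous MAX FLS$^=$ cannot be approximated within $p^\varepsilon$ [2, Theorem 7]. They start from the constant gap for MAX 2SAT given by the PCP theorem [4] and transfer it to linear equations. They then amplify it along walks in Ramanujan graphs [11], using an estimate of Alon et al. [1]. Arora et al. [3] studied the problem independently, also by means of probabilistically checkable proofs. Building on the same theory, Feige and Reichman [8] reached the factor $p^{1-\varepsilon}$ under the assumption NP $\not\subseteq$ BPP. Nutov and Reichman [12] later refined the hardness results.

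Two more recent works avoid the PCP theorem and are the closest to ours. Bitansky et al. [6] construct proof systems whose verifier makes a single linear query, and deduce constant-factor NP-hardness for dense linear equations over finite fields. Bhattiprolu et al. [5] show that sparse vectors in a subspace are hard to find. They encode a solution $z$ by the matrix $zz^{\mathrm t}$ and turn the difference between rank one and rank at least two into a gap.

We use this encoding too, and show that for MAX FLS$^=$ the difference in rank gives a polynomial gap at once, with no amplification. The tool is a small set of integer vectors with few points in any affine subspace of codimension two. Its construction and analysis adapt those of Dvir and Lovett [7] for subspace evasive sets. Lifting such a set from a prime field to the integers is an idea of Erdős (see [13], and also [14]). Merging several equations by means of the powers of a parameter is already done in [2]. Everything we need from these ideas is proved below. The main proof quotes only the NP-completeness of PARTITION and Bertrand's postulate, which gives a prime between $m$ and $2m$ for every integer $m\geqslant2$.

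Section 2 fixes the definitions. Section 3 contains the whole proof of the theorem of Amaldi and Kann, and Section 4 comments on it. The appendix, on which nothing else depends, raises the exponent to $1-\varepsilon$.

## 2. Approximability and nontrivial solutions

**Definition 1.** MAX FLS$^=$ *can be approximated within* $g(p)$ if some polynomial-time algorithm, given any system of $p$ equations, returns an admissible solution satisfying at least $opt/g(p)$ of them. Here $opt$ is the maximum over all admissible solutions.

For homogeneous systems one must say which solutions are admissible. Amaldi and Kann require the variables that occur most often in the satisfied equations to be nonzero [2, Section 3.2]. Another natural choice is to require only $x\neq0$. Our proofs cover both choices, since they use just two facts: the zero vector is not admissible, and vectors with all components in $\{-1,1\}$ are.

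**Definition 2.** An instance of PARTITION is a vector $c$ of $n\geqslant2$ positive integers. It is *solvable* if $c\cdot z=0$ for some $z\in\{-1,1\}^n$.

Deciding solvability is NP-complete [9]. We write $e_1$ for the first unit vector of $\mathbb R^n$.

## 3. Complexity of homogeneous MAX FLS$^=$

### 3.1. Test vectors

Let $q>n$ be a prime. For $s,t\in\{0,\dots,q-1\}$ define the integer vector $v(s,t)\in\{0,\dots,q-1\}^n$ by

$$v(s,t)_i=(s+it)^i \bmod q,\qquad 1\leqslant i\leqslant n. \tag{1}$$

For $z\in\{-1,1\}^n$, the product $z\cdot v(s,t)$ takes fewer than $2nq$ values as $(s,t)$ runs through the $q^2$ pairs. So when $q$ is large, the rank-one matrix $zz^{\mathrm t}$ sends many test vectors to the same point. A matrix of higher rank cannot do so.

**Lemma 1.** *Let $Y$ be a real matrix with $n$ columns and rank at least 2. For every vector $b$, at most $n^2$ pairs $(s,t)$ satisfy $Yv(s,t)=b$.*

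**Proof.** Let $P\subseteq GF(q)^2$ be the set of these pairs, and assume that it is nonempty. The differences between the vectors $v(s,t)$ with $(s,t)\in P$ lie in the kernel of $Y$, so they form an integer matrix of rank at most $n-2$. Reduction modulo $q$ does not increase the rank, because vanishing minors still vanish. Hence two independent linear forms over $GF(q)$ are constant on these vectors $v(s,t)$.

After an elimination step and scaling, the last nonzero coefficients of the two forms equal 1 and lie in different positions $i<j$. By (1), all points of $P$ therefore satisfy

$$(s+it)^i=F(s,t),\qquad (s+jt)^j=G(s,t), \tag{2}$$

where $F$ and $G$ are polynomials over $GF(q)$ of total degree less than $i$ and less than $j$, respectively.

Since $i\not\equiv j \pmod q$, we can use $\alpha=s+it$ and $\beta=s+jt$ as coordinates, which leaves total degrees unchanged. Every function $P\to GF(q)$ is given by a polynomial in $\alpha$ and $\beta$. By (2), a monomial divisible by $\alpha^i$ or by $\beta^j$ agrees on $P$ with a polynomial of smaller total degree. By induction on the degree, the $ij$ monomials divisible by neither span the space of all functions on $P$. This space has dimension $|P|$, so $|P|\leqslant ij\leqslant n^2$. □

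### 3.2. Approximate solution

**Theorem 2.** *Unless* P = NP, *homogeneous* MAX FLS$^=$ *with integer coefficients cannot be approximated within $p^{1/6}$, where $p$ is the number of equations.*

**Proof.** Let $c\in\mathbb Z^n$ be an instance of PARTITION. Find by trial division a prime $q$ between $(2n)^{19}$ and $2(2n)^{19}$.

The variables are the entries of a symmetric $n\times n$ matrix $Y$ with constant diagonal. That is, there is one variable $y_0$ for the whole diagonal and one variable $y_{ij}=y_{ji}$ for each pair $i<j$. For all integers $s,t,a,r$ with

$$0\leqslant s,t<q,\qquad |a|<nq,\qquad 1\leqslant r\leqslant q^2,$$

we include the equation

$$c^{\mathrm t}Yc+\sum_{i=1}^n r^i\,\bigl(Yv(s,t)-aYe_1\bigr)_i=0. \tag{3}$$

These are $p<2nq^5$ homogeneous linear equations with integer coefficients, and they can be written down in polynomial time.

*If $c$ is solvable, some assignment of values $\pm1$ satisfies at least $q^4$ equations.* Let $z\in\{-1,1\}^n$ satisfy $c\cdot z=0$, and take $Y=zz^{\mathrm t}$. Then $c^{\mathrm t}Yc=0$. For each pair $(s,t)$, the integer $a=z_1\,(z\cdot v(s,t))$ satisfies $|a|<nq$ and $Yv(s,t)=aYe_1$. With this $a$, equation (3) holds for all $q^2$ values of $r$.

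*If $c$ is not solvable, every $Y\neq0$ satisfies fewer than $4n^3q^3$ equations.* A symmetric matrix of rank one has the form $\lambda zz^{\mathrm t}$ with $\lambda\neq0$ and $z\neq0$. If its diagonal is constant, all $|z_i|$ are equal and we can take $z\in\{-1,1\}^n$. So if $Y$ has rank one, then $c^{\mathrm t}Yc=\lambda(c\cdot z)^2\neq0$. Thus either $c^{\mathrm t}Yc\neq0$ or $Y$ has rank at least 2.

Fix $a$, and for each of the $q^2$ pairs $(s,t)$ regard the left-hand side of (3) as a polynomial in $r$. It is the zero polynomial only if $c^{\mathrm t}Yc=0$ and $Yv(s,t)=aYe_1$. By the previous paragraph and Lemma 1, this happens for at most $n^2$ pairs, each accounting for $q^2$ equations. For every other pair the polynomial has at most $n$ roots. Summing over the fewer than $2nq$ values of $a$, the number of satisfied equations is less than

$$2nq\,(n^2q^2+nq^2)\leqslant4n^3q^3 .$$

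Finally, the choice of $q$ gives $(4n^3)^6p<2^{13}n^{19}q^5<q^6$, and hence $q^4/p^{1/6}>4n^3q^3$. An algorithm approximating within $p^{1/6}$ would therefore return a solution satisfying more than $4n^3q^3$ equations exactly when $c$ is solvable. This would decide PARTITION in polynomial time. □

## 4. Conclusions

Lemma 1 and formula (3) take the place of the PCP theorem, the reduction from MAX 2SAT, the Ramanujan graphs and the estimate on walks. The upper bound for unsolvable instances holds for every nonzero real assignment. Substituting $y_0=1$ therefore gives the same result for inhomogeneous systems.

The large coefficients in (3) are only a convenience, and two changes make them polynomially bounded.

First, start from the NP-complete problem EXACT COVER BY 3-SETS [9], with sets $C_2,\dots,C_n$. Regard $C_j$ as chosen when $z_j=z_1$. An element $u$ is covered exactly once if and only if

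$$\sum_{j:\,u\in C_j}(z_j+z_1)-2z_1=0.$$

Write this condition as $c_u\cdot z=0$ and replace $c^{\mathrm t}Yc$ by $\sum_u c_u^{\mathrm t}Yc_u$. At $Y=\lambda zz^{\mathrm t}$ this sum equals $\lambda\sum_u(c_u\cdot z)^2$, which vanishes exactly when $z$ describes an exact cover.

Second, replace $r^i$ by its residue modulo a prime $Q$ between $q^2$ and $2q^2$. Any $n+1$ of the reduced vectors $(1,r,\dots,r^n)$ are linearly independent over $\mathbb R$, since their Vandermonde determinant is nonzero modulo $Q$. So the bound of $n$ values of $r$ still holds, and the rest of the proof is unchanged.

Our equations are dense. The theorem of Amaldi and Kann places no restriction on density, but the present proof gives no information on systems with few variables per equation. One may ask how sparse the equations can be made by an equally elementary argument.

## Appendix: The exponent $1-\varepsilon$

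We now obtain the factor of Feige and Reichman [8] by a deterministic reduction that does not use the PCP theorem. In view of [8, 12], the contribution here is the proof rather than the factor. Rank 2 is replaced by a large constant rank $k$, and the repetition over $r$ is removed.

Fix $k\geqslant3$, let $n\geqslant k$, and let $q>n$ be a prime. For each of the $q^k$ polynomials $f$ over $GF(q)$ of degree less than $k$, define $v(f)\in\{0,\dots,q-1\}^n$ by $v(f)_i=f(i)^i \bmod q$.

**Lemma A.1.** *Let $Y$ be a real matrix with $n$ columns and rank at least $k$. For every vector $b$, at most $n^k$ polynomials $f$ satisfy $Yv(f)=b$.*

**Proof.** Let $P$ be the set of these $f$. As in Lemma 1, there are $k$ independent linear forms over $GF(q)$ that are constant on the vectors $v(f)$, $f\in P$. We may assume that their last nonzero coefficients equal 1 and lie in positions $i_1<\dots<i_k$.

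By interpolation, the values $\alpha_h=f(i_h)$, $1\leqslant h\leqslant k$, are linear coordinates for $f$. On $P$, each power $\alpha_h^{i_h}$ therefore agrees with a polynomial in $\alpha_1,\dots,\alpha_k$ of total degree less than $i_h$. The $i_1\cdots i_k\leqslant n^k$ monomials divisible by none of these powers thus span all functions on $P$. □

Next we introduce a variable $y_S$ for each $S\subseteq\{1,\dots,n\}$ with $|S|\leqslant2k$. From now on $Y$ denotes the matrix with entries

$$Y_{S,j}=y_{S\triangle\{j\}},\qquad |S|<2k,\quad 1\leqslant j\leqslant n,$$

where $\triangle$ is the symmetric difference. The following lemma is a real analogue of a rank gap proved over finite fields by Guruswami, Ren and Tang [10]. The use of a smallest set $R$ appears in their proof. The rest is the usual conditioning argument for moment relaxations.

**Lemma A.2.** *If $y\neq0$, $Yc=0$ and $Y$ has rank less than $k$, then $c$ is solvable.*

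**Proof.** Let $\xi_1,\dots,\xi_n$ be the coordinate functions on $\{-1,1\}^n$, and let $\xi_S=\prod_{i\in S}\xi_i$. These products are linearly independent, so $\Lambda(\xi_S)=y_S$ defines a linear functional on the functions of degree at most $2k$. Since $\xi_j^2=1$, we have $Y_{S,j}=\Lambda(\xi_S\xi_j)$.

Take a smallest set $R$ with $y_R\neq0$. The submatrix of $Y$ with rows $R\setminus\{i\}$, $i\in R$, and columns $j\in R$ is $y_R$ times the identity. Hence $|R|<k$.

Let $I$ index a basis of the columns of $Y$, so that $|I|<k$. For each $j$ there is then a linear combination $\ell_j$ of the $\xi_i$, $i\in I$, such that

$$\Lambda(h\xi_j)=\Lambda(h\ell_j)\quad\text{for every function } h \text{ of degree less than } 2k. \tag{A.1}$$

The functions $\xi_R\prod_{i\in I}(1+\sigma_i\xi_i)/2$, for $\sigma\in\{-1,1\}^I$, add up to $\xi_R$. So one of them, say $g$, has $\Lambda(g)\neq0$. Its degree is at most $2k-2$. Since $g\xi_i=\sigma_ig$ for $i\in I$, there are real numbers $z_j$ with $g\ell_j=z_jg$.

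Applying (A.1) to $h=g$ gives $\Lambda(g\xi_j)=z_j\Lambda(g)$. Applying it to $h=g\xi_j$ gives

$$\Lambda(g)=\Lambda(g\xi_j\ell_j)=z_j\Lambda(g\xi_j)=z_j^2\Lambda(g).$$

Thus $z\in\{-1,1\}^n$. Finally, $Yc=0$ implies $0=\sum_jc_j\Lambda(g\xi_j)=(c\cdot z)\Lambda(g)$, so $c\cdot z=0$. □

The last lemma replaces each block of equations by a single equation. It rests on the principle behind Newton polygons: in a vanishing sum, the two largest terms are comparable.

**Lemma A.3.** *Let $B_1,\dots,B_p$ be integer $m\times N$ matrices whose entries have absolute value at most $H$, where $H$ is a positive integer. Put $C=N\cdot N!\,H^N$ and $M=(mC)^2+1$. For every $y\in\mathbb R^N$, at most $mN^2$ indices $i$ satisfy both $B_iy\neq0$ and*

$$\sum_{j=1}^m M^{ij}(B_iy)_j=0. \tag{A.2}$$

**Proof.** List the rows $b$ of all the matrices in order of nondecreasing $|b\cdot y|$, and mark those that are not in the span of their predecessors. Let $b_1,b_2,\dots$ be the marked rows, of which there are at most $N$, and put $\mu_h=|b_h\cdot y|$.

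Consider a nonzero row $b$, and let $b_h$ be the last marked row not after it. Then $b$ is a linear combination of $b_1,\dots,b_h$. By Cramer's rule its coefficients have absolute value at most $N!\,H^N$. Therefore

$$\mu_h\leqslant|b\cdot y|\leqslant C\mu_h. \tag{A.3}$$

Now let $i$ be an index as in the statement. The two terms of largest absolute value in (A.2) are nonzero and within a factor $m$ of each other. Let $j>j'$ be their positions, and let $h,h'$ be the indices that (A.3) gives for their rows. Then $\mu_h,\mu_{h'}>0$ and

$$\frac1{mC}\leqslant M^{i(j-j')}\,\frac{\mu_h}{\mu_{h'}}\leqslant mC .$$

Since $M>(mC)^2$, the triple $(j-j',h,h')$ determines $i$. There are at most $mN^2$ such triples. □

**Theorem A.4.** *Let $0<\varepsilon<1$. Unless* P = NP, *homogeneous* MAX FLS$^=$ *with integer coefficients written in binary cannot be approximated within $p^{1-\varepsilon}$.*

**Proof.** Fix an integer $k\geqslant4/\varepsilon$. Let $c\in\mathbb Z^n$ be an instance of PARTITION with $n\geqslant k$, smaller instances being solvable directly. Choose a prime $q$ between $(n+1)^{6k}$ and $2(n+1)^{6k}$. For each polynomial $f$ of degree less than $k$ and each integer $a$ with $|a|<nq$, form the block of equations

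$$Yc=0,\qquad Yv(f)=aYe_1 .$$

There are $p<2nq^{k+1}\leqslant q^{k+2}$ blocks. Each has $m\leqslant(n+1)^{2k}$ equations in the $N\leqslant(n+1)^{2k}$ variables $y_S$, so $mN^2<q$. Write the $i$th block as $B_iy=0$ and replace it by the single equation (A.2). The numbers $M^{ij}$ have polynomially many bits, so the construction takes polynomial time.

Suppose that $c\cdot z=0$ with $z\in\{-1,1\}^n$, and set $y_S=\prod_{i\in S}z_i$. Every row of $Y$ is then $\pm z^{\mathrm t}$. For each $f$, the block with $a=z_1\,(z\cdot v(f))$ is satisfied. Hence this assignment of values $\pm1$ satisfies at least $q^k$ equations.

Suppose that $c$ is not solvable and $y\neq0$. If $Yc\neq0$, no block is satisfied. Otherwise $Y$ has rank at least $k$ by Lemma A.2, and fewer than $2nq\cdot n^k$ blocks are satisfied by Lemma A.1. In both cases Lemma A.3 shows that $y$ satisfies fewer than $2n^{k+1}q+q\leqslant q^2$ equations.

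Since $p^{1-\varepsilon}\leqslant q^{(k+2)(1-\varepsilon)}\leqslant q^{k-2}$, an approximation within $p^{1-\varepsilon}$ would distinguish the two cases. □
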